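# OVERSMOOTHING AND NON-NORMAL LIMIT LAWS FOR THE INTEGRATED SQUARE ERROR OF DENSITY ESTIMATORS UNDER ABSOLUTE REGULARITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Consider a strictly stationary sequence $\{X_i\}$ in $R^p$ with marginal density $f$ and coefficients of absolute regularity

$$\beta(j)=E\sup\{|P(A\mid X_i,\ i\le 0)-P(A)|:\ A\in\sigma(X_i,\ i\ge j)\}.\tag{1.1}$$

Denote by $f_n$ the kernel estimator of $f$ with bandwidth $h=h(n)$, where $h\to0$ and $nh^p\to\infty$, and by

$$I_n=\int\{f_n(x)-f(x)\}^2dx\tag{1.2}$$

its integrated square error. We ask how slowly $h$ may tend to zero if $I_n$ is to be asymptotically normal.

For independent observations, limit theorems of this kind go back to Bickel and Rosenblatt (1973). Hall (1984) proved one for smooth $f$ with no further restriction on $h$. Takahata and Yoshihara (1987) treated geometrically decreasing $\beta(j)$ under the additional conditions

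$$nh^p(\log n)^{-3}\to\infty,\qquad h^p(\log n)^2\to0.\tag{1.3}$$

Other sufficient conditions, for $I_n$ or for degenerate $U$-statistics, were given by Tenreiro (1997), Fan and Li (1999) and Liu (2026). We know of no earlier result showing that an upper restriction on $h$ is needed.

The second condition in (1.3) looks like a by-product of blocking, but it is exact. We prove that $I_n$ is asymptotically normal for all geometrically absolutely regular sequences with bounded density if and only if $h^p(\log n)^2\to0$. We also find the exact condition for densities of class $C^0$, $C^1$ or $C^2$, under geometric mixing and under $\sum j^{r-2}\beta(j)<\infty$ with $r\ge4$. When that condition fails, there is a single sequence in the class for which every infinitely divisible law is a subsequential limit of the normalized $I_n$.

The failure does not come from the quadratic term $\int(f_n-Ef_n)^2$, which is asymptotically normal in all these cases. It comes from the linear cross term with the bias, whose summands can cancel almost completely and leave only a few jumps. For triangular arrays, such jumps are the obstruction identified by Janson (2021) in the $m_n$-dependent case. Here the sequence must be the same for all $n$, and the summands are dictated by its own marginal density, so the two have to be built together. The use of widely separated scales follows Doeblin (1940) and, for mixing sequences, Herrndorf (1983) and Bradley (1985).

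## 2. The main results.

Throughout, $K$ is a bounded probability density on $R^p$ with

$$\int z_iK(z)\,dz=0,\qquad\int z_iz_jK(z)\,dz=2\tau\delta_{ij},\tag{2.1}$$

and

$$f_n(x)=\frac1{nh^p}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad h\to0,\quad nh^p\to\infty.\tag{2.2}$$

The kernel and the bandwidth sequence are otherwise arbitrary, and are given in advance. Put

$$\bar K(v)=\int K(u)K(u+v)\,du,\qquad\sigma_2^2=\int f^2\int\bar K^2 .$$

We write $f\in C^s$ if $f$ and its derivatives up to order $s$ are bounded and uniformly continuous. Two mixing conditions are used, each with an associated length $m_n$.

**Condition G.** $\beta(j)=O(e^{-\gamma j})$ for some $\gamma>0$. Here $m_n=\log n$.

**Condition P($r$)** $(r\ge4)$. $\sum_j j^{r-2}\beta(j)<\infty$. Here $m_n=n^{1/r}$.

A *limit law* of $I_n$ is a weak limit of $(I_n-c_n)/d_n$ along a subsequence, for some constants $c_n$ and $d_n>0$. The central limit theorem in question is

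$$(I_n-EI_n)/(\operatorname{Var}I_n)^{1/2}\xrightarrow{D}N(0,1).\tag{2.3}$$

**Theorem 1.** (a) *If $h^p(\log n)^2\to0$, then (2.3) holds for every sequence which satisfies Condition G and has a bounded density.*

(b) *Otherwise, there is a sequence satisfying Condition G, with a bounded and compactly supported density, for which $I_n$ has a nondegenerate non-normal limit law.*

**Theorem 2.** *Fix $s\in\{0,1,2\}$ and one of Conditions G and P($r$).*

(a) *If $h^{p+2s}m_n^2$ is bounded, then (2.3) holds for every sequence which satisfies that condition and has a density in $C^s$.*

(b) *Otherwise, there is a sequence satisfying that condition, with a compactly supported density in $C^s$, for which every infinitely divisible law is a limit law of $I_n$.*

By convergence of types, no centering and norming give the limit $N(0,1)$ for the sequences in Theorems 1(b) and 2(b). The next theorem shows that the set of limits in Theorem 2(b) is the largest possible.

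**Theorem 3.** *If $f$ is bounded and $\sum j^2\beta(j)<\infty$, then every limit law of $I_n$ is infinitely divisible, and*

$$\liminf_{n\to\infty}n^2h^p\operatorname{Var}I_n\ge2\sigma_2^2 .\tag{2.4}$$

**Remark 1.** The phenomenon is not confined to logarithmic bandwidths. Take $p=1$, $h=n^{-1/5}$ and $f\in C^0$. By Theorem 2, the condition $\sum j^8\beta(j)<\infty$ implies (2.3), and no smaller exponent can replace 8.

**Remark 2.** For $m$-dependent sequences, the proof of Proposition 3.2 below applies with $m_n=1$. Hence (2.3) then holds for every bounded density and every bandwidth in (2.2).

**Remark 3.** For $f\in C^2$, put $\sigma_1^2=\sum_{j\in Z}\operatorname{Cov}(\Delta f(X_0),\Delta f(X_j))$. The proof of Theorem 2(a) shows that no upper restriction on $h$ is needed if $\sigma_1>0$. The case $s=2$ therefore concerns $\sigma_1=0$, where the norming $n^{1/2}h^{-2}$ used by Takahata and Yoshihara for large bandwidths gives only a degenerate limit.

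**Remark 4.** The examples depend on $K$ and on the bandwidth sequence, and the non-normal limits occur along sparse subsequences. We do not determine the exact condition for classes smoother than $C^2$.

The theorems are proved in Section 3. The lemmas used there are collected in the Appendix.

## 3. Proofs of the theorems.

We write $\varepsilon=h^p$. The letter $c$ denotes constants which do not depend on $n$. The symbol $\|\cdot\|$ is the Hilbert norm of $L^2(R^p)$ and of its tensor powers, so it is the Hilbert–Schmidt norm on operators.

Let $Z,Z'$ be independent with density $K$, and put

$$T_hu(y)=E\{u(y+hZ-hZ')-u(y+hZ)\}.$$

For $u\in L^1$ this function is continuous and is bounded by $2\varepsilon^{-1}\|K\|_\infty\|u\|_1$. If $u\in C^2$ and $\varpi$ is the modulus of continuity of its Hessian, Taylor's formula and (2.1) give

$$\|T_hu-\tau h^2\Delta u\|_\infty\le ch^2E\{|Z'|^2\varpi(h|Z|+h|Z'|)\}.\tag{3.1}$$

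Next, put

$$\phi(y)=\varepsilon^{-1/2}K((\cdot-y)/h),\qquad Y_i=\phi(X_i)-E\phi(X_i),\qquad S_j=Y_1+\dots+Y_j .$$

Expanding the square in (1.2), we obtain

$$W_n:=n\sqrt\varepsilon\,(I_n-EI_n)=U_n+L_n,\tag{3.2}$$

where

$$U_n=\frac{\|S_n\|^2-E\|S_n\|^2}{n\sqrt\varepsilon},\qquad L_n=2\sqrt\varepsilon\sum_{i=1}^n\{T_hf(X_i)-ET_hf(X_i)\}.$$

The argument has four parts:

- (i) $U_n$ is asymptotically normal and asymptotically independent of $L_n$ (Proposition 3.1);
- (ii) a criterion for normality of the sum, with no lower bound on the variance of the linear term (Proposition 3.2);
- (iii) a small change of a sequence and of its density produces a prescribed linear term at one sample size (Proposition 3.3);
- (iv) this change can be iterated (Proposition 3.4).

For (i) and (ii), assume that $f$ is bounded and $\sum j^2\beta(j)<\infty$. By Lemma 2,

$$EU_n^2=q_n^2+o(1),\qquad 2\sigma_2^2+o(1)\le q_n^2\le c,\tag{3.3}$$

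with $q_n$ as defined there. Let $\xi_i=\xi^{(n)}(X_i)$ be centered real variables with $|\xi_i|\le b_n\to0$, and put $\Lambda_j=\xi_1+\dots+\xi_j$. The term $L_n$ has the form $\Lambda_n$, with $b_n=4\sqrt\varepsilon\|T_hf\|_\infty$.

Choose integers $\rho\to\infty$ with $\rho b_n\to0$ and $\rho^2=o(n\varepsilon)$. For fixed $k$, put $\ell=[n/k]-\rho$, and take $k$ blocks of length $\ell$ in $\{1,\dots,n\}$, separated by gaps of length $\rho$. At most $k(\rho+1)$ indices are left out. Hence, by Lemma 1, for bounded $u=u_n$,

$$Ee^{iu\Lambda_n}=(Ee^{iu\Lambda_\ell})^k+o(1).\tag{3.4}$$

**Proposition 3.1.** *For bounded sequences $t=t_n$ and $u=u_n$,*

$$Ee^{itU_n+iu\Lambda_n}=e^{-t^2q_n^2/2}\,Ee^{iu\Lambda_n}+o(1).\tag{3.5}$$

*Moreover, $\operatorname{Var}(U_n+\Lambda_n)\sim v_n^2$, where $v_n^2=q_n^2+E\Lambda_n^2$.*

**Proof.** In this proof $c$ does not depend on $k$, and $o(1)$ refers to $n\to\infty$ with $k$ fixed. Let $z_j$ be the sum of the $Y_i$ over the $j$-th block, divided by $(n\sqrt\varepsilon)^{1/2}$. Put

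$$y_j=z_1+\dots+z_{j-1},\qquad D_j=2\langle z_j,y_j\rangle .$$

We have $\|Y_i\|\le c$ and $|E\langle Y_0,Y_j\rangle|\le c\beta(j)$. Thus the omitted indices change $\|S_n\|^2$ in $L^1$ by at most $c(k\rho\sqrt n+k^2\rho^2)=o(n\sqrt\varepsilon)$, and $ED_j=o(1)$. It follows that

$$U_n=\sum_{j=1}^k(\|z_j\|^2-E\|z_j\|^2)+\sum_{j=1}^kD_j+o_P(1).$$

By Lemma 1 we may now take the blocks to be independent. For $\Sigma=E(z_1\otimes z_1)$, Lemma 2 gives, for large $n$,

$$2k^2\|\Sigma\|^2=q_n^2+o(1),\qquad\|\Sigma\|_{op}=o(1),\qquad\|Ez_1^{\otimes4}\|+\operatorname{Var}\|z_1\|^2\le ck^{-2}.$$

So the first sum has variance at most $c/k$. For the second,

$$\sum_jED_j^2=(1-k^{-1})q_n^2+o(1),$$

$$ED_j^4=16\langle Ez_j^{\otimes4},Ey_j^{\otimes4}\rangle\le ck^{-2}\big(k\|Ez_1^{\otimes4}\|+3k^2\|\Sigma\|^2\big)\le ck^{-2}.$$

Let $E_j$ denote conditional expectation given the first $j-1$ blocks. Then $E_jD_j^2=4\langle\Sigma y_j,y_j\rangle$, and

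$$\operatorname{Var}(E_jD_j^2)\le ck\|Ez_1^{\otimes4}\|\,\|\Sigma\|^2+ck^2\operatorname{tr}\Sigma^4\le ck^{-3}+o(1).$$

Let $\zeta_j=\exp(iu\sum\xi_i)$, with the sum taken over the $j$-th block, and let $\varphi=E\zeta_j$. Since $\|E(\zeta_jz_j)\|^2\le2\|\Sigma\|_{op}$, we have $E|E_j(\zeta_jD_j)|=o(1)$. Schwarz's inequality gives

$$E\{|\zeta_j-\varphi|D_j^2\}\le ck^{-1}(1-|\varphi|^2)^{1/2}.$$

Put $A_j=E\{\zeta_1\cdots\zeta_j\,e^{it(D_1+\dots+D_j)}\}$. Expanding $e^{itD_j}$ to second order and using the estimates above, we get

$$|A_j-\varphi\, e^{-t^2ED_j^2/2}A_{j-1}|\le ck^{-3/2}+ck^{-1}(1-|\varphi|^2)^{1/2}+o(1).$$

When this is iterated, the $j$-th error is multiplied by at most $|\varphi|^{k-j}$. By Schwarz's inequality, $(1-|\varphi|^2)^{1/2}\sum_{j=0}^{k-1}|\varphi|^j\le\sqrt k$. Therefore

$$|A_k-\varphi^ke^{-t^2q_n^2/2}|\le ck^{-1/2}+o(1).$$

Using (3.4) and letting $k\to\infty$, we obtain (3.5).

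In particular $U_n/q_n\xrightarrow{D}N(0,1)$, so $U_n^2$ is uniformly integrable by (3.3). Since $\Lambda_n/v_n$ is bounded in $L^2$, the product $U_n\Lambda_n/v_n$ is uniformly integrable too. By (3.5), every weak limit of $(U_n,\Lambda_n/v_n)$ has independent centered coordinates. Hence $E(U_n\Lambda_n)=o(v_n)$, which gives the last assertion. ∎

**Proposition 3.2.** *If Condition G or P($r$) holds and $b_nm_n=o(v_n)$, then $(U_n+\Lambda_n)/v_n\xrightarrow{D}N(0,1)$.*

**Proof.** Since $\sum j\beta(j)<\infty$, uniformly in $j$,

$$E\Lambda_j^2=j\sum_{i\in Z}E\xi_0\xi_i+O(b_n^2).\tag{3.6}$$

So both $E\Lambda_\ell^2$ and $\max_{j\le\ell}E\Lambda_j^2$ equal $k^{-1}E\Lambda_n^2+o(v_n^2)$. Under either mixing condition there are integers $m=O(m_n)$ with $n\sum_{j\ge m}j^2\beta(j)=O(m_n^4)$. Lemma 3 then yields

$$E(\Lambda_\ell/v_n)^4\le ck^{-2}+o(1).$$

By (3.4) and Taylor's formula, for fixed $t$,

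$$\big|Ee^{it\Lambda_n/v_n}-\exp(-t^2E\Lambda_n^2/2v_n^2)\big|\le ck^{-1/2}+o(1).$$

Let $k\to\infty$ and apply (3.5). ∎

**Proof of Theorems 1(a) and 2(a).** By (3.3), $v_n$ is bounded away from zero. We have $\|T_hf\|_\infty=O(1)$ for bounded $f$, and $\|T_hf\|_\infty=o(h^s)$ for $f\in C^s$ with $s=0,1$. In these cases the hypotheses give $b_nm_n\to0$, and the two propositions apply.

Let $s=2$. By (3.1), $T_hf=\tau h^2\Delta f+o(h^2)$ uniformly. If $\sigma_1>0$, then $EL_n^2$ has exact order $n\varepsilon h^4$, so $b_nm_n/v_n=O(m_n/\sqrt n)\to0$.

If $\sigma_1=0$, then $\sum_{i\le n}\Delta f(X_i)$ has bounded variance, as in (3.6). Replacing $T_hf$ by $T_hf-\tau h^2\Delta f$ therefore changes $W_n$ by $o(1)$ in $L^2$. After this replacement, $b_nm_n=o(\sqrt\varepsilon h^2m_n)=o(1)$. ∎

**Proof of Theorem 3.** The bound (2.4) follows from (3.3) and Proposition 3.1.

Suppose that $(W_n-c_n)/d_n$ converges in law to $\mu$ along a subsequence. If $d_n\to0$ along a further subsequence, then $|Ee^{iW_n}|\to1$ there, contrary to (3.3) and (3.5). So $1/d_n$ is bounded.

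By (3.4) and (3.5), for each $k$ the law $\mu$ is a weak limit of $k$-th convolution powers. Their roots are tight, because the probability that a sum of $k$ independent copies of $V$ exceeds $kx$ is at least $P(V>x)^k$, and similarly for the left tail. Hence $\mu$ has a $k$-th convolution root for every $k$. ∎

We turn to the examples. From now on, $n$ runs through an infinite set along which one of the following holds.

*Case I* (Theorem 2(b)): $h^{p+2s}m_n^2\to\infty$.

*Case II* (Theorem 1(b)): $\varepsilon^{-1/2}\le C_0\log n$ for a constant $C_0$. Here the mixing condition is G, and we put $s=0$.

Let $\Phi(x)=x^r$ under Condition P($r$). Under Condition G let $\Phi(x)=e^{\gamma x}$, where $0<20\gamma\le1$ and, in Case II, $20\gamma C_0<1$.

A *word* is a finite nonempty string $w=(x_1,\dots,x_{|w|})$ of points of $R^p$, called its letters. For a function $a$ we write $a(w)=\sum_ia(x_i)$. Given a law $\Pi$ on words with finite mean length, let $X(\Pi)$ be the stationary concatenation of independent words with law $\Pi$. Its origin is at a uniformly chosen position of a length-biased word, and its marginal law is $A\mapsto E1_A(w)/E|w|$.

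Let $Q=[0,1)^p$. We fix:

- a smooth compactly supported function $\chi$ with $0\le\chi\le1$, equal to 1 near $\bar Q$;
- a smooth compactly supported density $f^{(0)}$, positive on $\operatorname{supp}\chi$, with $\int_Qf^{(0)}=34/35$;
- an open ball $B$ whose closure does not meet $\operatorname{supp}f^{(0)}$.

A pair $(f,\Pi)$ is called *admissible* if it has the following properties.

(A1) $f$ is the marginal density of $X(\Pi)$. It is smooth, positive on $\operatorname{supp}\chi$, and supported in $\operatorname{supp}f^{(0)}\cup B$. In Case I it vanishes on $B$.

(A2) The length of the words is bounded. Almost every word $w$ has exactly $17\nu(w)$ letters in $Q$, for an integer $\nu(w)\ge1$, and at most $\nu(w)$ letters outside $Q\cup B$.

For such a pair, let $\operatorname{osc}(f,\Pi)$ be the essential supremum minus the essential infimum of $\Delta f(w)/|w|$. Put $M(\Pi)=Ee^{|w|}$ under Condition G and $M(\Pi)=2^r(E|w|^r)^2$ under Condition P($r$).

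In Case I, a *target* is any compound Poisson law with a nonzero, finitely supported Lévy measure.

For Case II, fix a smooth compactly supported density $\psi$ with $\int\psi\,T_1\psi\ne0$. A sufficiently wide dilation of any such density $\psi_0$ will do, by (3.1) and $\int\psi_0\Delta\psi_0<0$. The only target in Case II is the compound Poisson law with rate 1 and jumps $T_1\psi(V)$, where $V$ has density $\psi$.

**Proposition 3.3.** *Let $(f,\Pi)$ be admissible with $E_\Pi\Phi(|w|)\le\Phi(19)$. Let $0<\delta\le1/(2M(\Pi))$, and let $\mu$ be a target. If $s=2$, fix $\alpha>72\operatorname{osc}(f,\Pi)/\delta$. In Case II, fix an open ball $B'\subset B$ at positive distance from $\operatorname{supp}f$.*

*Then for large $n$ there are an admissible pair $(f',\Pi')$ and constants $\bar a$ and $d>0$ with the following properties as $n\to\infty$.*

(a) *For $X'=X(\Pi')$,*

$$d^{-1}\sum_{i=1}^n\{T_hf'(X_i')-\bar a\}\xrightarrow{D}\mu .$$

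*Here $d\sqrt\varepsilon\to\infty$ in Case I and $d\sqrt\varepsilon\to1$ in Case II.*

(b) *$\|f'-f\|_1\to0$, and the finite-dimensional laws of $X(\Pi')$ converge weakly to those of $X(\Pi)$.*

(c) *$E_{\Pi'}\Phi(|w|)\le E_\Pi\Phi(|w|)+\delta M(\Pi)+o(1)$. Words with laws $\Pi$ and $\Pi'$ can be coupled so that, with probability at least $1-2\delta$, they have the same length and corresponding letters are within distance $o(1)$.*

(d) *In Case I with $s<2$, $\|f'-f\|_{C^s}\to0$. If $s=2$, then $\|f'-f\|_{C^2}\le c_0\alpha$ with $c_0$ depending only on $\chi$, and moreover $\operatorname{osc}(f',\Pi')\to0$ and $M(\Pi')=O(1)$. In Case II, $\operatorname{supp}f'\subset\operatorname{supp}f\cup B'$, with $f'\le f+o(1)$ outside $B'$ and $f'\le2\|\psi\|_\infty$ on $B'$.*

**Proof.** We add a rapid oscillation to $f$, join words into groups, and move the letters slightly. The oscillation allows the moves to be chosen so that the sum of $T_hf'-\bar a$ over a group is exactly zero, except for a few marked groups.

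*Step 1. The oscillation.* Choose integers $N\to\infty$ so slowly that $he^{N^4}\to0$ and, in Case I, $N^{-10}h^{p+2s}m_n^2\to\infty$. Choose $\lambda\in[Nh,2Nh]$ with $1/\lambda$ an integer. If $s<2$, put $\alpha=\lambda^{s-2}/N$, so that $\alpha\to\infty$. In all cases put

$$\eta=\tau h^2\alpha .$$

Then $h^sN^{-3}=O(\eta)$. If $s=0$, then $\eta$ has exact order $N^{-3}$.

By smoothing a triangular wave, fix a smooth function $\omega$ of period 1 and mean zero such that

$$|\omega|\le1.05,\qquad|\omega'|\le4.2,\qquad\omega(0)>1,\qquad\omega(1/2)<-1 .$$

Let $\Omega$ be periodic with $\Omega'''=\omega$ and $\Omega(0)=0$. Writing $x^1$ for the first coordinate, define

$$g(x)=\alpha\lambda^3\,\partial_1\{\chi(x)\Omega(x^1/\lambda)\}.$$

Then

$$\|D^jg\|_\infty\le c_j\alpha\lambda^{2-j},\qquad\Delta g=\alpha\chi\,\omega(x^1/\lambda)+O(\alpha\lambda),\tag{3.7}$$

where $c_j$ depends only on $j$, $\chi$ and the fixed function $\omega$. In particular $\|g\|_\infty\to0$, so $f+g$ is a density for large $n$.

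The cubes $\lambda(z+Q)$, $z\in Z^p$, are called *cells*. The function $g$ integrates to zero on each cell. For a cell $C$ with $\int_Cf>0$, let $F_C$ be the law with density $(f+g)1_C/\int_Cf$.

*Step 2. The groups.* Below, *old words* are fresh independent draws from $\Pi$. Put $\bar L=(1+\delta E\nu(w))E|w|$. A random *group* is of one of three types, the type being chosen first.

1. A single old word. This type has the probability not assigned to the other two.
2. With probability $\delta$, an old word $w_0$, called the leader, followed by $\nu(w_0)$ old words.
3. A possibly empty string $e$ of new letters, followed by $\ell$ old words.

Each group carries a mark $J$, which is zero for types 1 and 2. Type 3 is specified as follows.

*In Case I*, let $\mu$ have rate $\varrho$ and jump law $G$. Type 3 has probability $\varrho\bar L/n$, the string $e$ is empty, and

$$\ell=\lceil m_n/N\rceil,\qquad d=\eta\ell/N .$$

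The variable $J/d$ has law $G$ and is independent of the old words. By the choice of $N$, we have $d\sqrt\varepsilon\to\infty$ and $d/\eta\to\infty$.

*In Case II*, put $d=\lceil\varepsilon^{-1/2}\rceil$. Let $x_0$ be the center of $B'$, and let $x$ have density $\psi_h=\varepsilon^{-1}\psi((\cdot-x_0)/h)$, independently of the old words. There are two subtypes:

- with probability $\bar L\varepsilon$, take $e=(x)$, $\ell=N^4$ and $J=0$;
- with probability $\bar L/n$, let $e$ consist of $d$ copies of $x$, and take $\ell=d$ and $J=d\,a(x)$, with $a$ as defined in (3.8).

Let $\kappa$ be the mean number of old words in a group and $L'$ the mean length of a group. Let $\theta L'$ be the mean number of new letters. None of these depends on the marks. We have $\kappa\to1+\delta E\nu(w)\le3/2$ and $L'\to\bar L$. Also $\theta=0$ in Case I and $\theta\sim\varepsilon$ in Case II. Define

$$f'=(1-\theta)(f+g)+\theta\psi_h,\qquad a=T_hf',\qquad\bar a=\int af'-\frac{EJ}{L'} ,\tag{3.8}$$

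where the term with $\psi_h$ is absent in Case I.

*Step 3. The loads.* Put $a_C=\int a\,dF_C$. The *pattern* of an old word $w$ is the list $\mathbf C=(C_1,\dots,C_{|w|})$ of the cells of its letters. Only finitely many patterns occur. Put

$$R(w)=R(\mathbf C)=\sum_i(a_{C_i}-\bar a),\qquad R^*=a(e)-|e|\bar a-J,$$

with $R^*=0$ for types 1 and 2. Since $f$ and $f+g$ give the same mass to each cell, (3.8) implies

$$\kappa ER(w)+ER^*=L'\Big(\int af'-\bar a\Big)-EJ=0.\tag{3.9}$$

Both $EJ$ and $\theta$ are $o(\eta)$. Hence Lemma 6 gives $\bar a=\tau h^2\int f\Delta f+o(\eta)$, and

$$|R(w)|\le\{\operatorname{osc}(f,\Pi)/\alpha+o(1)\}\,\eta|w| .$$

Here we used the fact that $\int f\Delta f=E\Delta f(w)/E|w|$ lies between the essential bounds of $\Delta f(w)/|w|$. If $s<2$, then $\alpha\to\infty$, and if $s=2$, then $|w|\le18\nu(w)$. So for large $n$ the first of the following bounds holds:

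$$|R(w)|\le\delta\eta\,\nu(w)/4,\qquad|R^*|/\ell=o(\eta).\tag{3.10}$$

The second holds in Case I because $d/\ell=\eta/N$. In Case II, $|R^*|/\ell$ is $O(N^{-4})$ for the first subtype and $|\bar a|=o(\eta)$ for the second.

We give each old word $w$ in a group a *load* $D$, equal to $-R(w)$ plus the following amount:

| Role of $w$ | Amount added |
|---|---|
| single word | $0$ |
| leader | $\kappa R(w)/\delta$ |
| follower of a leader $w_0$ | $-\kappa R(w_0)/(\delta\nu(w_0))$ |
| old word in a group of type 3 | $-R^*/\ell$ |

By (3.10) and $\kappa\le2$, we have $|D|\le\eta\nu(w)$. In every group,

$$\sum_w\{R(w)+D\}=-R^*,\tag{3.11}$$

the sum being over its old words.

For a pattern $\mathbf C$, consider the measure which assigns to a Borel set $A$ the mean number of old words in a group with pattern $\mathbf C$ and load in $A$. Its mass is $\kappa\Pi(\mathbf C)$. By independence and (3.9), its first moment is

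$$\Pi(\mathbf C)\{-\kappa R(\mathbf C)+\kappa R(\mathbf C)-\kappa ER(w)-ER^*\}=0 .$$

After normalization it is thus a centered law on $[-\eta\nu,\eta\nu]$, where $\nu$ is the common value of $\nu(w)$ on the pattern.

*Step 4. Moving the letters.* Apply Lemma 7 to this law. It gives, for each pattern, a conditional distribution of letters $x_i'\in C_i$ given $D$ such that $\sum_i\{a(x_i')-a_{C_i}\}=D$. Averaged over the law of $D$, each $x_i'$ has law $F_{C_i}$.

Replace the letters of each old word in a group according to this rule, and let $\Pi'$ be the law of the whole group, regarded as one word $w'$. The mean number of moved letters in a set $A$ is

$$\kappa\sum_{\mathbf C}\Pi(\mathbf C)\sum_iF_{C_i}(A)=\kappa E|w|\int_A(f+g).$$

So $X(\Pi')$ has marginal density $f'$. Letters stay in their cells and new letters lie in $B$, so the pair is admissible. Finally, (3.11) gives the exact identity

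$$a(w')-|w'|\bar a=J.\tag{3.12}$$

*Step 5. Verification.* Groups of type 1 give the coupling in (c), and contribute at most $E_\Pi\Phi(|w|)$ to $E_{\Pi'}\Phi(|w|)$.

Groups of type 2 contribute at most $\delta M(\Pi)$. Under P($r$) this follows from Minkowski's inequality, conditionally on the leader. Under G it follows from $Ee^{\gamma|w|}\le e^{19\gamma}$ and $20\gamma\le1$.

In Case I, groups of type 3 have probability $O(1/n)$ and length $o(m_n)$. They therefore contribute $o(1)$ to $E|w'|^r$ under P($r$), and to $Ee^{|w'|}$ under G. In Case II their contribution to $E\Phi(|w'|)$ is at most $c\varepsilon e^{N^4}+ce^{20\gamma d}/n=o(1)$. This proves (c). Since groups of types 1 and 2 have bounded length, it also proves $M(\Pi')=O(1)$ in Case I.

The remaining claims about $f'$ in (b) and (d) follow from (3.7) and (3.8). If $s=2$, Lemma 6 gives $a=\tau h^2\Delta f'+o(h^2)$, while $|J|=o(h^2)|w'|$. So (3.12) implies $\operatorname{osc}(f',\Pi')\to0$.

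The old words in a succession of independent groups are themselves independent with law $\Pi$. Thus a concatenation of $\Pi'$-words arises from a concatenation of $\Pi$-words by moving each letter by at most $\lambda\sqrt p\to0$ and inserting letters with frequency $\theta\to0$. By the renewal reward theorem, the finite-dimensional laws of the stationary sequences are the limits of the empirical laws of windows in these concatenations. This proves (b).

For (a), note that $\|a\|_\infty=o(d)$ by Lemma 6. With probability tending to one, the groups covering times $1$ and $n$ are of type 1 or 2. They then contribute $o(d)$ to the sum. By (3.12), the complete groups between them contribute the sum of their marks.

The groups after the first are independent and identically distributed, and their lengths have bounded second moments by (c). So the number of complete groups is $n/\bar L+o_P(n)$. Since $P(J\ne0)=O(1/n)$, with probability tending to one the sum of their marks equals the sum of the first $[n/\bar L]$ marks. Divided by $d$, this converges in law to $\mu$ by the Poisson limit theorem. In Case II we use here that $a(x)=T_1\psi((x-x_0)/h)+o(1)$, by Lemma 6. ∎

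**Proposition 3.4.** *Let $\mu_1,\mu_2,\dots$ be targets. There is a stationary sequence satisfying the chosen mixing condition whose density $f$ has compact support, lies in $C^s$ in Case I and is bounded in Case II, and which has the following property. For some $n_k\uparrow\infty$ and constants $\bar a_k,d_k$, the law of*

$$V_k=d_k^{-1}\sum_{i=1}^{n_k}\{T_{h(n_k)}f(X_i)-\bar a_k\}$$

*is within Lévy distance $1/k$ of $\mu_k$. Moreover, $d_kh(n_k)^{p/2}$ tends to $\infty$ in Case I and to $1$ in Case II.*

**Proof.** Under $\Pi_0$, let a word consist of 17 independent letters drawn from $f^{(0)}$ conditioned on $Q$, followed with probability $1/2$ by one drawn from $f^{(0)}$ conditioned on the complement of $Q$. The pair $(f^{(0)},\Pi_0)$ is admissible. Choose $0<\delta_0\le1/8$ with $\Phi(18)+2\delta_0\le\Phi(19)$. In Case II, choose open balls $B_k$ with disjoint closures inside $B$.

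We obtain $(f^{(k)},\Pi_k)$ from $(f^{(k-1)},\Pi_{k-1})$ by Proposition 3.3, with target $\mu_k$, sample size $n_k$, ball $B_k$ in Case II, and

$$\delta_k=\frac{\delta_02^{-k}}{M(\Pi_{k-1})},\qquad\alpha_k=2^{-k}+\frac{72\operatorname{osc}(f^{(k-1)},\Pi_{k-1})}{\delta_k}\quad(\text{if }s=2).$$

We take $n_k>n_{k-1}$ so large that the following hold.

1. For each $j\le k$, the law of $V_j$, computed with $f^{(k)}$ and $X(\Pi_k)$, is at Lévy distance less than $1/j$ from $\mu_j$.
2. $d_kh(n_k)^{p/2}$ exceeds $k$ in Case I and is within $1/k$ of 1 in Case II.
3. $\|f^{(k)}-f^{(k-1)}\|_1$, and each quantity in (c) and (d) which tends to zero, is at most $\delta_02^{-k}$.
4. If $s=2$, then $72\operatorname{osc}(f^{(k)},\Pi_k)/\delta_{k+1}\le2^{-k}$.

Requirement 1 follows from (a) for $j=k$. For $j<k$ it follows from (b) and the strict inequality at the previous step, because $T_{h(n_j)}$ maps $L^1$ continuously into the bounded continuous functions. Requirement 4 can be met because, by (d), $M(\Pi_k)$ stays bounded and the oscillation tends to zero as $n_k\to\infty$. By (c), $E_{\Pi_k}\Phi(|w|)\le\Phi(18)+2\delta_0$ for all $k$, so the induction continues.

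The densities converge in $L^1$ to a compactly supported density $f$. In Case I they also converge in $C^s$; for $s=2$ this uses $\sum\alpha_k<\infty$. In Case II they are uniformly bounded, since the $B_k$ are disjoint.

By the couplings in (c), $\Pi_k$ converges weakly to a law $\Pi$. As $\sum2\delta_k\le1/4$, this law gives positive mass to both lengths 17 and 18. Also $E_\Pi\Phi(|w|)\le\Phi(19)$. By Lemma 4, $X=X(\Pi)$ satisfies the mixing condition.

The lengths are uniformly integrable, so the length-biased laws converge as well. Hence $X(\Pi_k)\to X$ in finite-dimensional distributions. Thus $X$ has density $f$, and requirement 1 passes to the limit. ∎

**Proof of Theorems 1(b) and 2(b).** For the sequence in Proposition 3.4, (3.2) gives at $n=n_k$

$$W_n=U_n+2\sqrt\varepsilon\,d_kV_k+\text{constant}.$$

In Case I, $U_n/(\sqrt\varepsilon d_k)\to0$ in probability by (3.3). Let $\{\mu_k\}$ contain infinitely often each target whose Lévy measure has rational atoms and masses. These laws are weakly dense among the infinitely divisible laws, which proves Theorem 2(b).

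In Case II, pass to a subsequence along which $q_n\to q$. By (3.5), the suitably centered $W_n$ converges to the convolution of $N(0,q^2)$ with the law of $2V$, where $V$ has the target law. This limit has a nonzero Lévy measure, so it is neither normal nor degenerate. This proves Theorem 1(b). ∎

## Appendix

We put $\beta(0)=1$.

**Lemma 1** (cf. Yoshihara (1976)). *Suppose that $k$ blocks of the sequence are successively separated by at least $j$ time units. Then their joint law and the product of their laws differ by at most $(k-1)\beta(j)$ on every event.*

For $k=2$ this is the total variation form of (1.1), and the general case follows by induction.

For the next lemma, put

$$C_j=E(Y_0\otimes Y_j),\qquad\Gamma=\sum_{j\in Z}C_j,\qquad q_n^2=2\|\Gamma\|^2/\varepsilon,\qquad\Sigma_\ell=E(S_\ell\otimes S_\ell).$$

**Lemma 2.** *Let $f$ be bounded and $\sum j^2\beta(j)<\infty$. Then $2\sigma_2^2+o(1)\le q_n^2\le c$. If $\ell\varepsilon\to\infty$, then*

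$$2\|\Sigma_\ell\|^2=\ell^2\varepsilon\{q_n^2+o(1)\},\qquad\|\Sigma_\ell\|_{op}\le c\ell\varepsilon^{2/3},\tag{A.1}$$

$$\|ES_\ell^{\otimes4}\|\le c\ell^2\varepsilon,\qquad\operatorname{Var}\|S_\ell\|^2=2\|\Sigma_\ell\|^2+O(\ell).\tag{A.2}$$

**Proof.** Let $F$ be the law of $X_0$. We have

$$0\le\langle\phi(x),\phi(y)\rangle=\bar K((x-y)/h)\le c,\qquad\int\bar K((x-y)/h)\,dF(y)\le c\varepsilon .$$

Let $\pi_j$ be the law of $(X_0,X_j)$ minus $F\times F$. The measure $|\pi_j|$ has mass at most $2\beta(|j|)$ and marginals at most $2F$. Since $C_j=\int\phi(x)\otimes\phi(y)\,d\pi_j$,

$$\|C_j\|^2\le c\iint\bar K((x-x')/h)\,d|\pi_j|(x,y)\,d|\pi_j|(x',y')\le c\varepsilon\beta(|j|).$$

Now $\sum\beta(j)^{1/2}<\infty$ and $\Sigma_\ell/\ell=\sum_j(1-|j|/\ell)_+C_j$. This gives $q_n\le c$ and the first part of (A.1).

Young's inequality gives $E\langle\phi(X_0),u\rangle^2\le c\varepsilon\|u\|^2$. Hence $\|C_j\|_{op}\le c\min\{\varepsilon,\beta(|j|)\}$. Since $\beta(j)=O(j^{-3})$, these bounds sum to $O(\varepsilon^{2/3})$, which completes (A.1).

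For the lower bound on $q_n$, put $\Theta=E\{\phi(X_0)\otimes\phi(X_0)\}$. Then

$$\|\Theta\|^2=\varepsilon\iint\bar K^2(v)f(x)f(x+hv)\,dx\,dv\sim\varepsilon\sigma_2^2 .$$

The function $\langle\Theta\phi(x),\phi(y)\rangle$ lies in $[0,c\varepsilon]$, and its integral against $F\times F$ is at most $c\varepsilon^2$. Integrating it against $\pi_j$ gives

$$\langle C_0,\Theta\rangle\ge\|\Theta\|^2-c\varepsilon^2,\qquad\langle C_j,\Theta\rangle\ge-c\varepsilon\min\{\varepsilon,\beta(|j|)\}.$$

So $\|\Gamma\|\,\|\Theta\|\ge\|\Theta\|^2-o(\varepsilon)$, as required.

For (A.2), let $H$ be a four-linear map into a Hilbert space, with norm at most one. From $EH(Y_{i_1},\dots,Y_{i_4})$ subtract the three expectations obtained by splitting the variables into two pairs and making the pairs independent. Let $j$ be the largest gap between the ordered indices. If $j\ge1$, making the two sides of this gap independent changes each term by at most $c\beta(j)$. The resulting difference is zero, because the variables are centered. So the original difference has norm at most $c\beta(j)$, and this also holds for $j=0$.

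At most $c\ell(j+1)^2$ quadruples have largest gap $j$, so these differences sum to $O(\ell)$. The choices $H=y_1\otimes\dots\otimes y_4$ and $H=\langle y_1,y_2\rangle\langle y_3,y_4\rangle$ give

$$\|ES_\ell^{\otimes4}\|\le3\|\Sigma_\ell\|^2+c\ell,\qquad E\|S_\ell\|^4=(E\|S_\ell\|^2)^2+2\|\Sigma_\ell\|^2+O(\ell).\qquad∎$$

The next bound involves the true variance of the sums, which may be far smaller than the sum of the variances. Dedecker, Merlevède and Rio (2023) give a Fuk–Nagaev inequality with this feature. We need a version which reaches the scale $\log n$, and obtain it by the classical arguments of Ottaviani and Hoffmann-Jørgensen.

**Lemma 3.** *Let $\xi_i=\xi(X_i)$ be centered with $|\xi_i|\le b$, and let $\sigma^2=\max_{j\le\ell}E\Lambda_j^2$. For every integer $m\ge1$,*

$$E\max_{j\le\ell}\Lambda_j^4\le c\Big\{\sigma^4+b^4m^4+b^4\ell\sum_{j\ge m}j^2\beta(j)\Big\},$$

*where $c$ is an absolute constant.*

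**Proof.** Take $b=1$, and put $H(x)=P(\max_{i\le\ell}|\Lambda_i|>x)$ and $e_j=2\ell\beta(j)/j$. For $j\le\ell$, let $A_u$ be the event that the first $i\le\ell$ with $|\Lambda_i|>x$ lies in $((u-1)j,uj]$. There are at most $2\ell/j$ such events.

On $A_u$, the value $|\Lambda_i|$ stays within $2j$ of $x$ from that first time up to time $(u+1)j$. Any event determined by later increments is independent of $A_u$ up to an error $\beta(j)$. Taking $x=j$, we get

$$H(4j)\le H(j)^2+e_j.\tag{A.3}$$

Now take $x=4j$ with $j\ge2\sigma$. The total of the later increments is at most $j$ in absolute value with probability at least $3/4$. Hence

$$\tfrac34H(4j)\le P(|\Lambda_\ell|\ge j)+e_j\le\sigma^2/j^2+e_j.\tag{A.4}$$

Both inequalities are trivial for $j>\ell$.

Put $M=\sigma+m+(\ell\sum_{j\ge m}j^2\beta(j))^{1/4}$. Since $\beta$ is nonincreasing, $e_j\le cM^4/j^4$ for $j\ge2m$. By (A.4), for each $\vartheta>0$ we have $H(j)\le\vartheta$ whenever $j\ge c_\vartheta M$. By monotonicity and (A.3), the finite sum $S=\sum_{j\ge1}j^3H(j)$ satisfies

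$$S\le c+c\sum_{j\ge1}j^3H(4j)\le c'_\vartheta M^4+c\vartheta S .$$

Choosing $\vartheta$ small gives $S\le cM^4$. The fourth moment is at most $c(1+S)$. ∎

**Lemma 4.** *Suppose that the length distribution of $\Pi$ is aperiodic. If $E|w|^r<\infty$, then $X(\Pi)$ satisfies Condition P($r$). If $|w|$ has an exponential moment, then $X(\Pi)$ satisfies Condition G.*

**Proof.** Take two independent copies of $X(\Pi)$, and let $T$ be the first positive time at which a word starts in both. Switching from the first copy to the second at time $T$ preserves the law of the sequence. Hence $\beta(j)\le2P(T>j)$.

We use the coupling theorem for aperiodic discrete renewal processes (Lindvall (1992), Chapter II; Thorisson (2000), Chapter 10). It states that $T$ has a finite moment of order $q\ge1$ if the lifetimes and the two delays do, and that $T$ has some exponential moment if they do. The stationary delay has a moment of order $r-1$ in the first case and an exponential moment in the second. ∎

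Mao, Wang and Wang (2019) characterized all possible laws of a sum of three or more dependent uniform variables. We need only a simple special case, which we prove directly.

**Lemma 5.** *If $EV=0$ and $|V|\le1$, then on an extension of the probability space $V=V_1+V_2+V_3+V_4$, where each $V_i$ is uniform on $[-1,1]$.*

**Proof.** It suffices to obtain equality in law. Every centered law is a mixture of centered laws on at most two points, and the case $V=0$ is trivial. So let $V\in\{-u,v\}$ with $0<u,v\le1$.

Disjoint intervals of length $u+v$ inside $[-1,1]$ can cover at least half of it. Rotate each of them by $v$, modulo its length. This preserves Lebesgue measure, and on the covered set the displacement has the law of $V$.

Apply the rotation with a suitable independent probability. We get two uniform variables whose difference has the law of $V$ on an event of probability $1/2$, and is zero off that event. Couple two such pairs so that their events are complementary. The two differences add up to a variable with the law of $V$, and the negative of a uniform variable is uniform. ∎

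The last two lemmas use the notation in the proof of Proposition 3.3, with $n$ large.

**Lemma 6.** *Uniformly over cells $C$ with $\int_Cf>0$ and over $x\in C$,*

$$a_C=\tau h^2\Delta f(x)+o(\eta),\qquad a(x)-a_C=\eta\chi(x)\omega(x^1/\lambda)+o(\eta).\tag{A.5}$$

*If $C\subset Q$, the law of $(a-a_C)/\eta$ under $F_C$ is at least $16/17$ times the uniform law on $[-1,1]$.*

*In Case I, $\|a-\tau h^2\Delta f'\|_\infty=o(\eta)$ and $\|a\|_\infty=O(\eta)$. In Case II, $a(x)=T_1\psi((x-x_0)/h)+o(1)$ uniformly on $R^p$.*

**Proof.** By (3.1), (3.7) and dominated convergence,

$$\|T_hg-\tau h^2\Delta g\|_\infty\le c\eta E\big[|Z'|^2\min\{1,(|Z|+|Z'|)/N\}\big]=o(\eta).$$

The same argument for $\partial_1g$ gives an error $o(\eta/\lambda)$. Also $T_hf=\tau h^2\Delta f+o(h^2)$ and $\partial_1T_hf=O(h^2)$, while $h^2=O(\eta)$.

In Case II,

$$\theta T_h\psi_h=(\theta/\varepsilon)\,T_1\psi((\cdot-x_0)/h).$$

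These facts give the last assertions of the lemma. By Chebyshev's inequality, at any fixed positive distance from $x_0$ the function $\theta T_h\psi_h$ is $O(h^2)$ and its gradient is $O(h)$. So in both cases, near $\operatorname{supp}f$,

$$a=\tau h^2\Delta f+\eta\chi\,\omega(x^1/\lambda)+o(\eta),$$

and on $Q$ we have $|\partial_1a|\le(4.2+o(1))\eta/\lambda$.

On a cell meeting $\operatorname{supp}\chi$, the density of $F_C$ is $\lambda^{-p}(1+o(1))$. The functions $\chi$ and $\Delta f$ vary by $O(\lambda)$ on each cell, and $\omega$ has mean zero. This proves (A.5).

Let $C\subset Q$. Along each segment crossing $C$ in the first coordinate direction, $(a-a_C)/\eta$ passes from above $1$ to below $-1$ and back. By the bound on $\partial_1a$, the preimage of a Borel set $A\subset[-1,1]$ on this segment has length at least $2\lambda|A|/(4.2+o(1))$. Hence its $F_C$-probability is at least $(20/21-o(1))|A|/2$, and $20/21>16/17$. ∎

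**Lemma 7.** *Let $(C_1,\dots,C_L)$ be a pattern of positive probability under $\Pi$, with $17\nu$ positions in $Q$. Let $D$ be centered with $|D|\le\eta\nu$. On an extension of the probability space there are points $x_i'$ with laws $F_{C_i}$ such that*

$$\sum_{i=1}^L\{a(x_i')-a_{C_i}\}=D .$$

**Proof.** Let $G_i$ be the law of $a-a_{C_i}$ under $F_{C_i}$. It is centered. By Lemma 6, for each position in $Q$ it is a mixture of the uniform law on $[-\eta,\eta]$, with weight $16/17$, and a centered residual law, with weight $1/17$.

Independently of $D$, choose $16\nu$ of the positions in $Q$ uniformly at random and call them active. At the other positions draw independent values $u_i$, from the residual law for positions in $Q$ and from $G_i$ otherwise. Let $Y$ be their sum.

At most $2\nu$ inactive positions lie outside $B$, and by (A.5) each has $|u_i|\le1.1\eta$. The boundedly many positions in $B$ contribute $o(\eta)$. Hence, conditionally on the active set, $V=(D-Y)/(4\nu\eta)$ is centered and bounded by 1.

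Apply Lemma 5 conditionally on the active set, and assign each of $\eta V_1,\dots,\eta V_4$ to $4\nu$ active positions. Then $\sum_iu_i=D$, and each $u_i$ has law $G_i$. Finally, draw $x_i'$ from $F_{C_i}$ conditioned on $a-a_{C_i}=u_i$. ∎

## References

[1] Bickel, P. J. and Rosenblatt, M.: On some global measures of the deviations of density function estimates. *Ann. Statist.* 1 (1973), 1071–1095.

[2] Bradley, R. C.: On the central limit question under absolute regularity. *Ann. Probab.* 13 (1985), 1314–1325.

[3] Dedecker, J., Merlevède, F. and Rio, E.: Deviation inequalities for dependent sequences with applications to strong approximations. arXiv:2307.02255 (2023).

[4] Doeblin, W.: Sur l'ensemble de puissances d'une loi de probabilité. *Studia Math.* 9 (1940), 71–96.

[5] Fan, Y. and Li, Q.: Central limit theorem for degenerate U-statistics of absolutely regular processes with applications to model specification testing. *J. Nonparametr. Statist.* 10 (1999), 245–271.

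[6] Hall, P.: Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* 14 (1984), 1–16.

[7] Herrndorf, N.: Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.* 11 (1983), 809–813.

[8] Janson, S.: A central limit theorem for m-dependent variables. arXiv:2108.12263 (2021).

[9] Lindvall, T.: *Lectures on the Coupling Method*. Wiley, New York (1992).

[10] Liu, W.: Normal approximation for U-statistics with cross-sectional dependence. *J. Econometrics* 258 (2026), 106325.

[11] Mao, T., Wang, B. and Wang, R.: Sums of standard uniform random variables. *J. Appl. Probab.* 56 (2019), 918–936.

[12] Takahata, H. and Yoshihara, K.: Central limit theorems for integrated square error of nonparametric density estimators based on absolutely regular random sequences. *Yokohama Math. J.* 35 (1987), 95–111.

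[13] Tenreiro, C.: Loi asymptotique des erreurs quadratiques intégrées des estimateurs à noyau de la densité et de la régression sous des conditions de dépendance. *Portugal. Math.* 54 (1997), 187–213.

[14] Thorisson, H.: *Coupling, Stationarity, and Regeneration*. Springer, New York (2000).

[15] Yoshihara, K.: Limiting behavior of U-statistics for stationary, absolutely regular processes. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 35 (1976), 237–252.
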